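# Sup-norm rates and support recovery for sparse estimation with unknown noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse regression estimator is pivotal when it can be tuned without knowing the noise level. With $q$ tasks, the unknown is a whole covariance matrix $\Sigma$. We study a family of convex estimators whose endpoints are the multitask and the multivariate square-root Lasso. On incoherent designs, one member with universal tuning selects no false variable and attains the minimax sup-norm rate $\sqrt{(\operatorname{Tr}\Sigma+\|\Sigma\|\log p)/n}$, for every $\Sigma$ and every $q$. Nothing is assumed on the size of the signal or on the residuals. For the multivariate square-root Lasso, we prove the minimax rate in Mahalanobis norm, with no dependence on the condition number, and we prove that the residuals have full rank. For $s$ active rows, this holds until $sq$ is close to $n$. Beyond $sq=n$, we exhibit an incoherent design on which every tuning fails.

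## 1 Introduction

The regularization parameter of the Lasso must scale with the noise level. The square-root Lasso (Belloni et al., 2011) removes this dependence. For observations $Y\in\mathbb R^{n\times q}$ and a design $X\in\mathbb R^{n\times p}$, it has two standard extensions. The first is the multitask square-root Lasso,
$$\min_B\ \tfrac1{\sqrt n}\|Y-XB\|_F+\lambda\|B\|_{2,1}.\tag{1}$$
The second is the multivariate square-root Lasso (van de Geer and Stucky, 2016), which uses the nuclear norm:
$$\min_B\ \tfrac1{\sqrt n}\|Y-XB\|_*+\lambda\|B\|_{2,1}.\tag{2}$$

For white Gaussian noise of level $\sigma$, Massias et al. (2020) bounded the $\ell_{2,\infty}$ error of both estimators, and of smoothed versions, by a multiple of $\sigma\sqrt{(q+\log p)/n}$. For (1), their constant grows with the size of the signal. For (2), they assume that the fitted residuals have full rank and bounded operator norm. Their smoothed version of (2) avoids that assumption through a clipping level, which must be of order $\sigma$ to give the optimal rate.

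Their probability bound for (2) is also informative only when $q\gtrsim n\log n$. In that range their tuning corresponds to $\lambda>1$ in (2), for which the solution is zero.

We remove these restrictions and allow arbitrary correlation between tasks. For an integer $k\ge1$ and a smoothing level $\underline\sigma\ge0$, define the *capped square-root Lasso*
$$\hat B\in\operatorname*{argmin}_B\ f\Big(\frac{Y-XB}{\sqrt n}\Big)+\lambda\|B\|_{2,1},\tag{3}$$
where
$$f(R)=\max_{Z\in\mathcal Z}\ \langle Z,R\rangle-\frac{\underline\sigma}2\|Z\|_F^2,\qquad \mathcal Z=\{Z:\|Z\|\le1,\ \|Z\|_F^2\le k\}.$$
When $\underline\sigma=0$, we have $f(R)=\min_M\|M\|_*+\sqrt k\|R-M\|_F$. Then $k=1$ gives (1), and $k=q$ gives (2).

**Related works.** Sup-norm bounds under incoherence go back to Lounici (2008) and, for several tasks, to Lounici et al. (2011). Bunea et al. (2014) proved support recovery for the group square-root Lasso with white noise, without an upper bound on the signal.

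Molstad (2022) observed that the tuning of (2) is free of $\Sigma$ under rotation-invariant noise, and obtained Frobenius error bounds for $q<n$. He also noted that it is unclear when the residual rank assumption holds. That assumption is still used by Kim et al. (2026, App. D.3).

For one task and Gaussian designs, optimal sup-norm rates with $n\gtrsim s\log p$ are given by Bellec and Zhang (2022) and Chen et al. (2026). The combination of an unsquared Frobenius norm with a nuclear norm appears in panel regression (Beyhum and Gautier, 2019) and robust PCA (Zhang et al., 2021), where it serves to estimate a low-rank component.

Our contributions are as follows.

- For all $k$ and $\underline\sigma$, we bound the error of (3) in every direction of the task space, under symmetric noise with no moment assumption (Proposition 1).
- For Gaussian noise, $k\approx\log p$ gives the minimax rate for each $\Sigma$ and each $q$ (Corollary 1).
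- We prove that (2) is minimax in Mahalanobis norm and has full-rank residuals (Proposition 2). We show that $sq\approx n$ is the limit of such guarantees (Proposition 3).
- For Gaussian designs, we obtain the rate of Corollary 1 from $n\gtrsim s\log p$ observations (Proposition 4).

| Estimator | Gaussian noise | Condition besides incoherence | Error, up to constants |
|---|---|---|---|
| (1), Massias et al. | $\sigma^2I$ | bounded signal | $\sigma\sqrt{(q+\log p)/n}$ |
| (2), Massias et al. | $\sigma^2I$ | full-rank, bounded residuals | $\sigma\sqrt{(q+\log p)/n}$ |
| (3), $k\approx\log p$, here | any $\Sigma\succeq0$ | $s\log p\lesssim n$ | $\sqrt{(\operatorname{Tr}\Sigma+\lVert\Sigma\rVert\log p)/n}$ |
| (2), here | any $\Sigma\succ0$ | $s(q+\log p)\lesssim n$ | $\sqrt{(q+\log p)/n}$, Mahalanobis |

**Notation.** The Euclidean and operator norms are written $\|\cdot\|$. The norms $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ are the sum and the maximum of the Euclidean row norms, and $\|\cdot\|_{\infty\to\infty}$ is the largest $\ell_1$ row norm. Singular values $\gamma_1\ge\gamma_2\ge\dots$ are padded with zeros. Supports are sets of rows. We fix $\delta\in(0,1)$ and put $L=\log(4p/\delta)$.

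**Model.** We observe $Y=XB^*+E$, where $B^*$ has support $T$, with $|T|\le s$ and $s\ge1$. Set
$$A=X/\sqrt n,\qquad N=E/\sqrt n,\qquad \Delta=\hat B-B^*,\qquad \hat R=N-A\Delta .$$
The columns of $A$ are $a_j$, and $P$ is the orthogonal projector onto the span of $A_T$. The design is deterministic, with $\Psi=A^\top A$, except in Section 4.

**Assumption 1.** The matrix $\Psi$ has unit diagonal, $\Psi_{TT}$ is invertible, and for some $\kappa\ge1$ and $\zeta\in(0,1]$,
$$\|\Psi_{TT}^{-1}\|_{\infty\to\infty}\le\kappa,\qquad \max_{j\notin T}\|\Psi_{TT}^{-1}\Psi_{Tj}\|_1\le1-\zeta .$$

Massias et al. (2020) assume mutual incoherence: for some $\theta<1/7$,
$$\Psi_{jj}=1,\qquad|\Psi_{ij}|\le\theta/s\quad(i\ne j).\tag{4}$$
By a Neumann series, (4) implies Assumption 1 with $\kappa=1/(1-\theta)\le7/6$ and $\zeta=(1-2\theta)/(1-\theta)\ge5/6$.

**Assumption 2.** One of the following holds.

(a) $OE$ has the law of $E$ for every orthogonal matrix $O$. We then set $K=1$.

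(b) The rows of $E$ are independent and symmetric. We then set $K=\max_{ij}|X_{ij}|$.

Case (a) includes i.i.d. $\mathcal N(0,\Sigma)$ rows. Case (b) allows heavy tails and heteroscedasticity.

### 1.1 Motivation and structure of the proofs

For a matrix $R$ with $q$ columns, let
$$\tau(R)^2=\underline\sigma^2\vee\min_{0\le m<k}\frac1{k-m}\sum_{i>m}\gamma_i(R)^2 .\tag{5}$$
Let $S(R)$ be the matrix $(R^\top R)^{1/2}$ with all eigenvalues below $\tau(R)$ raised to $\tau(R)$. Let $Z(R)=RS(R)^+$, where $+$ denotes the pseudoinverse. Then
$$R^\top R\preceq S(R)^2\preceq R^\top R+\tau(R)^2I,\qquad \|S(R)\|\le\underline\sigma\vee\|R\|\vee\frac{\|R\|_F}{\sqrt k}.\tag{6}$$

The matrix $S(\hat R)$ is the estimator's implicit estimate of the noise scale. The main step is to compare it with $S(N)$ in the positive semidefinite order, which costs no condition number. We insert this comparison in the primal–dual witness method (Wainwright, 2009; Obozinski et al., 2011). That is, we solve the problem on $T$, check dual feasibility outside $T$, and read the error from the optimality conditions.

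### 1.2 Preliminary lemmas

**Lemma 1** (proof in Appendix A). Let $S=S(R)$, $\tau=\tau(R)$ and $\Gamma=S-\tau I$.

(i) $Z(R)\in\partial f(R)\subset\mathcal Z$.

(ii) Every $Z\in\partial f(R)$ satisfies $R=ZS$ and $Z^\top Z\Gamma=\Gamma$. If $\tau>\underline\sigma$, then $\|Z\|_F^2=k$.

(iii) If $Z\in\partial f(R)$ and $Z'\in\partial f(R')$, then $\|(Z-Z')S^{1/2}\|_F^2\le2\langle Z-Z',R-R'\rangle$.

**Lemma 2** (comparison). Suppose that $(I-P)R=(I-P)R'$ and that some $Z\in\partial f(R)$ has $\|PZ\|_F^2\le1/4$. Then $S(R)^2\preceq4S(R')^2$.

*Proof.* Write $S,\tau$ and $S',\tau'$ for the quantities attached to $R$ and $R'$. We first show that $\tau^2\le\frac43\tau'^2$. This is clear if $\tau=\underline\sigma$.

Otherwise $S\succeq\tau I\succ0$. By Lemma 1(ii), the matrix $V=(I-P)Z=(I-P)R'S^{-1}$ satisfies
$$\|V\|_F^2\ge k-\tfrac14,\qquad\gamma_i(V)\le1\wedge\frac{\gamma_i(R')}{\tau}.$$
For every integer $m<k$, it follows that
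$$\tfrac34(k-m)\le k-m-\tfrac14\le\tau^{-2}\sum_{i>m}\gamma_i(R')^2 ,$$
which proves the claim.

Since $PR=PZS$, (6) now gives
$$S^2\preceq R'^\top(I-P)R'+SZ^\top PZS+\tau^2I\preceq S'^2+\tfrac14S^2+\tfrac43S'^2 .$$
Hence $S^2\preceq\frac{28}9S'^2$. ∎

A *restricted solution* is a minimizer $\tilde B$ of (3) among matrices supported in $T$. Its residual $\tilde R=N-A(\tilde B-B^*)$ satisfies $(I-P)\tilde R=(I-P)N$. By Fermat's rule it has a *certificate*, that is, a matrix $\tilde Z\in\partial f(\tilde R)$ such that
$$A_T^\top\tilde Z=\lambda U,\qquad U\in\partial\|\cdot\|_{2,1}(\tilde B_T).$$

**Lemma 3.** If some restricted solution has a certificate with $\|\tilde Z^\top a_j\|<\lambda$ for all $j\notin T$, then every solution of (3) is a restricted solution.

*Proof.* By the subgradient inequality for $f$, the objective at any $B$ exceeds its value at $\tilde B$ by at least
$$\lambda\|B\|_{2,1}-\langle A^\top\tilde Z,B\rangle\ge\sum_{j\notin T}\big(\lambda-\|\tilde Z^\top a_j\|\big)\|B_{j:}\|.\qquad∎$$

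We record three consequences of Assumption 1. Let $v_j=(I-P)a_j$. Since $\|\Psi_{TT}^{-1}\|\le\kappa$ and $Pa_j=A_T\Psi_{TT}^{-1}\Psi_{Tj}$, every matrix $Z$ satisfies
$$\|PZ\|_F^2\le\kappa s\|A_T^\top Z\|_{2,\infty}^2,\tag{7}$$
$$\|Z^\top(a_j-v_j)\|\le(1-\zeta)\|A_T^\top Z\|_{2,\infty}\qquad(j\notin T).\tag{8}$$
Multiplying $\tilde R=\tilde ZS(\tilde R)$ by $A_T^\top$ gives
$$(\tilde B-B^*)_T=\Psi_{TT}^{-1}\big(A_T^\top N-\lambda US(\tilde R)\big).\tag{9}$$

### 1.3 Minimax lower bounds

The following benchmark comes from standard arguments, given in Appendix A. It applies even to estimators that know $\Sigma$.

**Lemma 4.** Let $p\ge2$, let $\|a_j\|=1$ for all $j$, and let $E$ have i.i.d. $\mathcal N(0,\Sigma)$ rows. For $M\in\mathbb R^{q\times q}$, put $\Sigma_M=M^\top\Sigma M$. There is an absolute constant $c>0$ such that
$$\inf_{\hat B}\ \sup_{B^*:\,|T|\le1}\ \mathbb P\left(\|(\hat B-B^*)M\|_{2,\infty}\ge c\sqrt{\frac{\operatorname{Tr}\Sigma_M+\|\Sigma_M\|\log p}n}\right)\ge c .$$

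### 1.4 Smoothing

For $\underline\sigma>0$, the datafit $f$ is the Moreau envelope of its unsmoothed version, so its gradient is $1/\underline\sigma$-Lipschitz. Up to scaling and additive constants, $k=1$ and $k=q$ give the smoothed datafits of Massias et al. (2020), without upper clipping. A smoothing level $\sigma_0$ in their normalization corresponds to $\underline\sigma=\sqrt q\,\sigma_0$ for $k=1$, and to $\underline\sigma=\sqrt{q/n}\,\sigma_0$ for $k=q$.

## 2 Capped square-root Lasso

We write $S_\Sigma=S(\Sigma^{1/2})$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $k\ge1$ and $\underline\sigma\ge0$. Put $\lambda_0=K(\sqrt k+3\sqrt L)/\sqrt n$, and suppose that
$$\lambda\ge4\lambda_0/\zeta,\qquad4\kappa s\lambda^2\le1 .$$
With probability at least $1-\delta$, every solution of (3) has the following properties.

(i) Its support is contained in $T$.

(ii) We have $\frac14S(N)^2\preceq S(\hat R)^2\preceq4S(N)^2$, and
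$$\|\Delta x\|_\infty\le3\kappa\lambda\|S(N)x\|\qquad\text{for all }x\in\mathbb R^q .$$

(iii) If the rows of $E$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ possibly singular, then
$$\|\Delta x\|_\infty\le4\kappa\lambda\|S_\Sigma x\|\qquad\text{for all }x\in\mathbb R^q .$$

Moreover, the support equals $T$ if, for each $j\in T$, some $x$ makes $|B^*_{j:}x|$ larger than the bound in (ii), or in (iii) when it applies.

*Proof.* Put $Z^*=Z(N)$ and $S^*=S(N)$. We work on the event
$$\|A^\top Z^*\|_{2,\infty}\le\lambda_0,$$
which fails with probability at most $pe^{-L}$ by Lemma 5(ii).

*Comparison of scales.* Take any restricted solution, with certificate $\tilde Z$, and put $\tilde S=S(\tilde R)$. By (7), both $\|P\tilde Z\|_F^2$ and $\|PZ^*\|_F^2$ are at most $1/4$. Lemma 2 applies in both directions:
$$\tfrac14S^{*2}\preceq\tilde S^2\preceq4S^{*2}.\tag{10}$$

*Dual feasibility.* We claim that the certificate can be chosen so that
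$$\|\tilde Z^\top v_j\|\le2\|Z^{*\top}v_j\|\qquad(j\notin T).\tag{11}$$
If $S^*$ is invertible, so is $\tilde S$, and
$$v_j^\top\tilde Z=v_j^\top N\tilde S^{-1}=v_j^\top Z^*S^*\tilde S^{-1}.$$
By (10), $\|S^*\tilde S^{-1}\|\le2$, which gives (11).

If $S^*$ is singular, then $\tau(N)=\underline\sigma=0$, and $Z^*$ is a partial isometry with the same column space as $N$. Let $Q$ project onto the column space of $(I-P)N$. Since $(P+Q)\tilde R=\tilde R$, the matrix $(P+Q)\tilde Z$ is again a certificate. Using it in place of $\tilde Z$, we have $\|\tilde Z^\top v_j\|\le\|Qv_j\|$. The matrix $(I-P)Z^*$ has the same range as $Q$. Its nonzero singular values are at least $\sqrt3/2$, because $\|PZ^*\|\le1/2$. Thus $\|Z^{*\top}v_j\|\ge\frac{\sqrt3}2\|Qv_j\|$, and (11) holds again.

By (8), $\|Z^{*\top}v_j\|\le(2-\zeta)\lambda_0$. Applying (8) to $\tilde Z$ then gives
$$\|\tilde Z^\top a_j\|\le(1-\zeta)\lambda+2(2-\zeta)\lambda_0<\lambda\qquad(j\notin T).$$
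Lemma 3 proves (i).

*Error bounds.* Every solution is now restricted, so it satisfies (9) and (10). Since $N=Z^*S^*$,
$$\|\Delta x\|_\infty\le\kappa\big(\lambda_0\|S^*x\|+\lambda\|S(\hat R)x\|\big)\le\tfrac94\kappa\lambda\|S^*x\| .$$
This proves (ii).

For Gaussian rows, Lemma 6 gives $\|S^*x\|\le\sqrt2(1+\lambda_0)\|S_\Sigma x\|$ for all $x$, outside an event of probability $2e^{-L}$. The hypotheses imply $\lambda_0\le1/8$, so (iii) follows. The total failure probability is at most $(p+2)e^{-L}\le\delta$.

Finally, $\hat B_{j:}=0$ means $\Delta_{j:}=-B^*_{j:}$, which the signal condition excludes. ∎

Support recovery needs no thresholding step, and hence no estimate of the noise level. Part (ii) also gives the bound $\|\Delta x\|_\infty\le6\kappa\lambda\|S(\hat R)x\|$, which depends on the noise only through the fitted residuals.

**Corollary 1.** Assume (4), and let $E$ have i.i.d. $\mathcal N(0,\Sigma)$ rows. Take
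$$k=\lceil L\rceil,\qquad\lambda=20\sqrt{k/n},\qquad\underline\sigma=0,$$
and suppose that $n\ge2000\,sk$. For every $q$, $\Sigma$ and $B^*$, with probability at least $1-\delta$, every solution is supported in $T$ and
$$\|\hat B-B^*\|_{2,\infty}\le100\sqrt{\frac{\operatorname{Tr}\Sigma+k\|\Sigma\|}{n}} .$$
The same holds for any smoothing level with $\underline\sigma^2\le\|\Sigma\|+\operatorname{Tr}\Sigma/k$.

*Proof.* Here $\lambda_0\le4\sqrt{k/n}$, $\kappa\le7/6$ and $\zeta\ge5/6$. Apply Proposition 1(iii) to unit vectors $x$, and bound $\|S_\Sigma\|$ by (6). ∎

For fixed $\delta$, Lemma 4 with $M=I$ shows that this rate is minimax for each $\Sigma$. The directional bound is optimal too. If $\underline\sigma=0$ and $L\le k\le\operatorname{rank}\Sigma$, Proposition 1 with $\lambda\asymp\lambda_0$ gives $\|\Delta S_\Sigma^{-1}\|_{2,\infty}\lesssim\sqrt{k/n}$. This matches Lemma 4 with $M=S_\Sigma^{-1}$, since $\operatorname{Tr}\Sigma_M=k$ by Lemma 1(ii).

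The sample size condition is mild. When $p\ge2n$, (4) already forces $n\gtrsim(s/\theta)^2\log p/\log(s/\theta)$ (Alon, 2009). For fixed $\delta$, the condition is therefore automatic once $s/\theta$ is large.

The endpoint (1) does not share both conclusions of Corollary 1, even on an orthogonal design. If $B^*=0$, a zero solution requires $\|A^\top N\|_{2,\infty}\le\lambda\|N\|_F$. For $\Sigma$ of rank one, this means $\lambda\gtrsim\sqrt{\log p/n}$. Now take $\Sigma=\sigma^2I$ and one active row, correctly selected. By (9), the error is at least $\lambda\|(I-P)N\|_F-\|A_T^\top N\|$. For such $\lambda$ and large $p$, this is at least of order $\sigma\sqrt{q\log p/n}$.

## 3 Multivariate square-root Lasso

Proposition 1 with $k=q$ covers (2) and its smoothed version. For Gaussian noise, a direct comparison gives constants that locate the transition.

**Proposition 2.** Let Assumption 1 hold with $s<n$, and let $E$ have i.i.d. $\mathcal N(0,\Sigma)$ rows with $\Sigma\succ0$. Put $\lambda_1=(\sqrt q+3\sqrt L)/\sqrt{n-s}$, and suppose that
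$$\lambda>\lambda_1/\zeta,\qquad\rho:=\kappa s\lambda^2<1 .$$
With probability at least $1-\delta$, every solution of (2) is supported in $T$ and satisfies
$$\|\Delta\Sigma^{-1/2}\|_{2,\infty}\le\frac{3\kappa\lambda}{\sqrt{1-\rho}},$$
$$\Big(1-\frac sn\Big)(1-\lambda_1)^2\,\Sigma\preceq\hat R^\top\hat R\preceq\frac{(1+\lambda_1)^2}{1-\rho}\,\Sigma .$$
Moreover, its support equals $T$ if $\min_{j\in T}\|B^*_{j:}\Sigma^{-1/2}\|>3\kappa\lambda/\sqrt{1-\rho}$.

*Proof.* The hypotheses imply $\lambda_1<1$. Let $W=(I-P)N$ and $n'=n-|T|$. The column space of $W$ is a uniformly distributed $q$-dimensional subspace of the range of $I-P$. Let $Q$ be its projector.

By Lemma 5(i) and the singular value bounds of Appendix B, the following hold with probability at least $1-(p+2)e^{-L}$:

- $\|Qa_j\|\le\lambda_1$ for all $j\notin T$;
- $\|a_j^\top N\Sigma^{-1/2}\|\le\lambda_1$ for all $j\in T$;
- the $q$ singular values of $W\Sigma^{-1/2}$ lie in $\sqrt{n'/n}\,[1-\lambda_1,1+\lambda_1]$.

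Take any restricted solution. As $k=q$ and $\underline\sigma=0$, we have $\tau(\tilde R)\le\gamma_q(\tilde R)$. Hence $\tilde S=S(\tilde R)$ satisfies
$$\tilde S^2=\tilde R^\top\tilde R=W^\top W+\tilde S\tilde Z^\top P\tilde Z\tilde S.$$
By (7),
$$W^\top W\preceq\tilde S^2\preceq\frac{W^\top W}{1-\rho}.\tag{12}$$
In particular $\tilde S$ is invertible, and for $j\notin T$,
$$\|\tilde Z^\top v_j\|^2=a_j^\top W\tilde S^{-2}W^\top a_j\le\|Qa_j\|^2\le\lambda_1^2.$$
By (8), $\|\tilde Z^\top a_j\|\le(1-\zeta)\lambda+\lambda_1<\lambda$. Lemma 3 shows that every solution is restricted, so (12) gives the residual bounds. Finally, (9) yields
$$\|\Delta\Sigma^{-1/2}\|_{2,\infty}\le\kappa\Big(\lambda_1+\lambda\frac{1+\lambda_1}{\sqrt{1-\rho}}\Big)\le\frac{3\kappa\lambda}{\sqrt{1-\rho}},$$
and support recovery follows as before. ∎

For $\lambda\asymp\lambda_1$ and $\rho$ bounded away from $1$, this matches Lemma 4 with $M=\Sigma^{-1/2}$. Estimator (2) thus has the rate that would be available after whitening by the true covariance.

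Under (4), if $L=o(q)$, such a $\lambda$ exists whenever $\limsup sq/n<1-3\theta$, because $\zeta^2/\kappa\ge1-3\theta$. The next result shows that this range cannot extend beyond $sq/n=1$. The threshold is therefore sharp as $\theta\to0$.

**Proposition 3.** Fix $\theta\in(0,1/7)$ and $\varepsilon\in(0,1]$. There are $c,C>0$ with the following property. Suppose that
$$C\le s\le n/C,\qquad sq\ge(1+\varepsilon)n,$$
and let $E$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, with $\sigma>0$. Then there are a design satisfying (4), with $p=n+1$, and a matrix $B^*$ with $s$ nonzero rows such that, with probability at least $1-2e^{-n/2}$,
$$\|\hat B-B^*\|_{2,\infty}>c\,\frac ns\,\sigma\sqrt{\frac qn}.$$
This holds simultaneously for all $\lambda>0$, all $0\le\underline\sigma\le c\sigma\sqrt{sq/n}$, and all solutions of (3) with $k=q$.

*Proof.* Set $c_1=(\varepsilon/32)^{3/2}\sqrt\theta/8$ and $c=\theta^3c_1/1024$. We take $C$ large in terms of $\theta$ and $\varepsilon$. Note that $q\ge n/s\ge C$.

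*Construction.* Let $m=n-s+1\ge n/2$. Let $O\in\mathbb R^{m\times(m-1)}$ have orthonormal columns orthogonal to $\mathbf 1_m$, and put
$$A=\begin{pmatrix}I_s&\frac\theta s\mathbf 1_s\mathbf 1_m^\top\\0&\beta O^\top\end{pmatrix},\qquad\beta^2=\frac{1-\theta^2/s}{1-1/m}\in[1-1/s,\,2].$$
The columns have unit norm. Their inner products are $0$, $\theta/s$ or $\theta^2/s-\beta^2/m$, so (4) holds.

Let $r=c\sigma\sqrt{nq}/s$ and $t=16r/\varepsilon$. The first $s$ rows of $B^*$ equal $te_1^\top$, and the others vanish. Subscripts $1$ and $2$ on a matrix denote its first $s$ rows and its remaining rows.

*The event.* With an independent $g\sim\mathcal N(0,I_q)$, the matrix
$$G=\frac{\sqrt n}{\sigma}ON_2+\frac{\mathbf 1_mg^\top}{\sqrt m}$$
is standard Gaussian. Put
$$h=\lfloor\theta m/4\rfloor\ge\theta n/16,\qquad\ell=(1+\varepsilon/2)n/s\le(1-\varepsilon/4)q.$$
For large $C$, we have $\ell+1\le(1-\varepsilon/8)(h\wedge q)$. Lemma 7, Gaussian concentration and a union bound show that
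$$\min_{\operatorname{rank}M\le\ell+1}\|G_{J:}-M\|_F\ge c_1\sqrt{nq}\quad\text{for all }J\subset[m]\text{ with }|J|=h,\tag{13}$$
except with probability $2^ne^{-c_1^2nq/2}\le e^{-n/2}$. Also $\|Ne_1\|\le2\sigma$, except with probability $e^{-n/2}$.

On these events, suppose that some solution has $\|\Delta\|_{2,\infty}\le r$. Choose $Z\in\partial f(\hat R)$ and $U\in\partial\|\cdot\|_{2,1}(\hat B)$ with $A^\top Z=\lambda U$.

*Fitting the signal forces a small penalty.* For $j\le s$, we have $U_{j1}\ge(t-r)/(t+r)\ge1-\varepsilon/8$. The optimality conditions read
$$Z_1=\lambda U_1,\qquad\beta OZ_2=\lambda(U_2-\mathbf 1_mw),\qquad w=\tfrac\theta s\mathbf 1_s^\top U_1.$$
Since $\|Z\|\le1$, the first identity gives $\lambda\sqrt s(1-\varepsilon/8)\le1$. Multiplying the second by $\mathbf 1_m^\top$ shows that $w$ is the mean row of $U_2$. Hence $\beta^2\|Z_2\|_F^2\le\lambda^2m$, and for large $C$,
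$$\|Z\|_F^2\le\lambda^2\frac{n+1}{1-1/s}\le\ell.\tag{14}$$

*Most inactive rows then fit the noise.* Replacing $k=q$ by $k=q+1$ leaves $f$ unchanged and makes $\tau(\hat R)=\underline\sigma$. Lemma 1(ii) then gives
$$\hat R=\underline\sigma Z+Z\Gamma,\qquad\operatorname{rank}\Gamma\le\|Z\|_F^2\le\ell,\qquad Z^\top\hat R=\underline\sigma Z^\top Z+\Gamma\succeq0 .$$
Multiply $\hat R_2=N_2-\beta O^\top\hat B_2$ by $O$, and use $OO^\top=I-\mathbf 1_m\mathbf 1_m^\top/m$. This shows that $\beta\hat B_2+\underline\sigma OZ_2$ differs from $\sigma G/\sqrt n$ by a matrix of rank at most $\ell+1$. By (13) and (14), every $J$ of size $h$ satisfies
$$2\|(\hat B_2)_{J:}\|_F\ge c_1\sigma\sqrt q-\underline\sigma\sqrt{2n/s}\ge\tfrac12c_1\sigma\sqrt q .$$
So fewer than $h$ rows of $\hat B_2$ have norm below $d=\frac14c_1\sigma\sqrt{q/n}$.

*These rows bias the active ones.* For $i>s$, the numbers $U_{i1}\le1$ have mean $w_1\ge3\theta/4$. At least $\theta m/2$ of them are therefore at least $\theta/4$. Among these indices, at least $\theta m/4$ also have $\|\hat B_{i:}\|\ge d$. Consequently
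$$(U^\top\Delta)_{11}\ge\sum_{i>s}\|\hat B_{i:}\|U_{i1}^2-sr\ge\frac{\theta^3md}{64}-sr\ge c\sigma\sqrt{nq}.$$
On the other hand, $\lambda U^\top\Delta=Z^\top N-Z^\top\hat R$. The first inequality in (14) gives
$$(U^\top\Delta)_{11}\le\|Z\|_F\|Ne_1\|/\lambda\le3\sigma\sqrt n.$$
The two bounds are incompatible when $q>9/c^2$. ∎

For $q\ge\log n$, the error exceeds the minimax rate by a factor of order $n/s$, even with oracle tuning. For large $s$, the result covers the whole smoothing range $\sigma_0\le\sigma/\sqrt2$ of Massias et al. (2020). Their residual assumption, or their upper clipping, therefore cannot simply be dropped. On the same design, Corollary 1 applies as soon as $s\log n\lesssim n$.

## 4 Gaussian designs

A Gaussian design satisfies (4) only when $n\gtrsim s^2\log p$. We now avoid this quadratic cost by leaving out one column, a device used for the Lasso by Javanmard and Montanari (2018). Lemma 1(iii) supplies the stability needed for our datafit.

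**Proposition 4.** Let the rows of $X$ be i.i.d. $\mathcal N(0,\Psi)$, where the population matrix $\Psi$ satisfies Assumption 1. Let $E$ be any random matrix independent of $X$. Put $\lambda_0=(\sqrt k+3\sqrt L)/\sqrt n$, and suppose that $\lambda\ge4\lambda_0/\zeta$ and $8\kappa s\lambda^2\le1$. With probability at least $1-\delta$, every solution of (3) is supported in $T$ and
$$\|\Delta\|_{2,\infty}\le13\kappa\lambda\|S(N)\| .$$
Moreover, the support equals $T$ if every nonzero row of $B^*$ has norm above this bound.

*Proof.* Condition on $E$ and put $\mu=\|S(N)\|$. We use at most $3p+1$ events, each failing with probability at most $e^{-L}$. Auxiliary solutions and certificates are chosen with minimal norm, so they depend only on the data of their own problem.

Since $\sqrt{s/n}+\sqrt{2L/n}\le\lambda_0\sqrt s\le1/10$, the first event gives $A_T^\top A_T\succeq\Psi_{TT}/2$. Every certificate then has $\|P\tilde Z\|_F^2\le2\kappa s\lambda^2\le1/4$. By Lemma 2, every restricted solution has $\|S(\tilde R)\|\le2\mu$.

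*Inactive rows.* For $j\notin T$, write $a_j=A_T\Psi_{TT}^{-1}\Psi_{Tj}+\xi_j$. The vector $\xi_j$ is independent of $A_T$, with i.i.d. Gaussian entries of variance at most $1/n$. Lemma 5(i) gives $\|\tilde Z^\top a_j\|\le(1-\zeta)\lambda+\lambda_0<\lambda$. By Lemma 3, every solution is restricted.

*Active rows.* Fix $j\in T$, and set
$$\nu=1/(\Psi_{TT}^{-1})_{jj}\ge1/\kappa,\qquad\omega=\nu\Psi_{TT}^{-1}e_j,\qquad\xi=A_T\omega.$$
Then $\omega_j=1$ and $\|\omega\|_1\le\kappa\nu$. The vector $\xi\sim\mathcal N(0,\nu I/n)$ is independent of $A_{T\setminus j}$. Let $P_j$ project onto the span of $A_{T\setminus j}$, and put $u=(I-P_j)\xi=(I-P_j)a_j$. We have
$$\|u\|^2=1/\big((A_T^\top A_T)^{-1}\big)_{jj}\ge\nu/2.$$

Solve the restricted problem with row $j$ frozen at $B^*_{j:}$. Its solution $B^0$, residual $R^0$ and certificate $Z^0$ on $T\setminus j$ depend only on $A_{T\setminus j}$. Three applications of Lemma 5(i) give
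$$\|\xi^\top Z^0\|\le\sqrt\nu\lambda_0,\qquad\|u^\top Z^0\|\le\sqrt\nu\lambda_0,\qquad\|u^\top Z(N)\|\le\sqrt\nu\lambda_0 .$$
In particular, $\|a_j^\top Z^0\|\le\sqrt\nu\lambda_0+\lambda(\kappa\nu-1)$.

Take any solution $\hat B$, with certificate $\hat Z$. Put $\hat S=S(\hat R)$, $D=\|\Delta_{j:}\|$ and $b=\sqrt\nu\lambda_0+\kappa\nu\lambda$. Then
$$\langle\hat Z-Z^0,\hat R-R^0\rangle=-\sum_{i\in T}\big\langle a_i^\top(\hat Z-Z^0),\hat B_{i:}-B^0_{i:}\big\rangle\le bD,$$
because the inner products with $i\ne j$ are nonnegative, by monotonicity of the subdifferential of the norm. Lemma 1(iii) and $\|\hat S\|\le2\mu$ give
$$\|(\hat Z-Z^0)\hat S\|_F\le2\sqrt{\mu bD}.$$

Now use the identity
$$\|u\|^2\Delta_{j:}=u^\top N-u^\top Z^0\hat S-u^\top(\hat Z-Z^0)\hat S.$$
It yields
$$\|u\|^2D\le3\sqrt\nu\lambda_0\mu+2\|u\|\sqrt{\mu bD}\le3\sqrt\nu\lambda_0\mu+\tfrac12\|u\|^2D+2\mu b.$$
Hence $D\le(20\lambda_0/\sqrt\nu+8\kappa\lambda)\mu\le13\kappa\lambda\mu$. ∎

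For fixed $\kappa$ and $\zeta$, take $k=\lceil L\rceil$ and $\lambda=4\lambda_0/\zeta$. Together with Lemma 6, Proposition 4 gives the rate of Corollary 1 from $n\gtrsim sL$ observations, whatever $q$ is. The proposition itself also allows arbitrary dependence between the rows of $E$.

**Conclusion.** Between the Frobenius and nuclear norms lies a datafit that adapts to the whole noise covariance, for any number of tasks. The nuclear norm gives full whitening, and its range of validity over incoherent designs ends near $sq=n$. We have not optimized the numerical constants. Two questions remain open for Gaussian designs: whether the directional bound of Proposition 1 holds at the sample size of Proposition 4, and whether (2) can be minimax when $sq\gg n$.

## A Technical lemmas

*Proof of Lemma 1.* Let $t^2$ be the minimum in (5). For $x\ge0$,
$$\sum_i(\gamma_i^2\wedge x)=\min_{m\ge0}\Big(mx+\sum_{i>m}\gamma_i^2\Big).$$
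The right side equals $kx$ at $x=t^2$, and is at most $kx$ for $x\ge t^2$.

Put $Z_0=Z(R)$. If $\tau>0$, its singular values are $1\wedge(\gamma_i/\tau)$. So $\|Z_0\|_F^2\le k$, with equality if $\tau>\underline\sigma$. If $\tau=0$, then $Z_0$ is a partial isometry of rank less than $k$. In both cases, $Z_0\in\mathcal Z$, $R=Z_0S$ and $Z_0^\top Z_0\Gamma=\Gamma$.

Let $\phi_R(Z)=\langle Z,R\rangle-\frac{\underline\sigma}2\|Z\|_F^2$. By conjugacy, $\partial f(R)$ is the set of maximizers of $\phi_R$ on $\mathcal Z$. Expanding the square gives
$$2\big(\phi_R(Z_0)-\phi_R(Z)\big)=\|(Z-Z_0)S^{1/2}\|_F^2+\operatorname{Tr}\big(\Gamma(I-Z^\top Z)\big)+(\tau-\underline\sigma)\big(k-\|Z\|_F^2\big).$$
All three terms are nonnegative on $\mathcal Z$, which proves (i). They all vanish at any maximizer, which proves (ii).

A maximizer $Z$ has $ZS^{1/2}=Z_0S^{1/2}$. The same identity therefore gives
$$\phi_R(Z)-\phi_R(Z')\ge\tfrac12\|(Z-Z')S^{1/2}\|_F^2.$$
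Adding $\phi_{R'}(Z')-\phi_{R'}(Z)\ge0$ proves (iii). ∎

*Proof of Lemma 4.* We may assume $\Sigma_M\ne0$. It suffices to treat the two terms separately.

First let only the first row $b$ of $B^*$ vary, within the range of $\Sigma$. The statistic $a_1^\top Y/\sqrt n\sim\mathcal N(b,\Sigma/n)$ is sufficient. By Anderson's lemma, it is minimax for $b$ under any symmetric quasi-convex loss. Its squared error after multiplication by $M$ is a Gaussian quadratic form with mean $\operatorname{Tr}\Sigma_M/n$. By the Paley–Zygmund inequality, this form exceeds half its mean with probability at least $1/12$.

Next let $y$ be a top left singular vector of $\Sigma^{1/2}M$, and put $t^2=\log p/(8n)$. Consider $B^{(0)}=0$ and $B^{(j)}=te_jy^\top\Sigma^{1/2}$ for $j\in[p]$. Their pairwise distances are $t\|\Sigma_M\|^{1/2}$. Each has Kullback–Leibler divergence $nt^2/2=(\log p)/16$ from $B^{(0)}$. By Tsybakov (2009, Thm. 2.5), any test between these hypotheses has maximal error probability at least $1/4$. ∎

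## B Concentration inequalities

We use the following classical facts (Ledoux, 2001; Boucheron et al., 2013). For a 1-Lipschitz function $F$, the probability $\mathbb P(F\ge\mathbb EF+t)$ is at most:

- $e^{-t^2/2}$ under the standard Gaussian law;
- $e^{-(n-2)t^2/2}$ under the uniform law on the unit sphere of $\mathbb R^n$;
- $e^{-t^2/8}$ under the uniform law on $\{-1,1\}^n$, if $F$ is convex.

For an $n\times q$ standard Gaussian matrix $G$, Gordon (1985) gives $\mathbb E\|GM\|\le\sqrt n\|M\|+\|M\|_F$ and, if $q\le n$, $\mathbb E\gamma_q(G)\ge\sqrt n-\sqrt q$. In the latter case, all $q$ singular values lie within $\sqrt q+\sqrt{2L}$ of $\sqrt n$, and each side fails with probability at most $e^{-L}$.

**Lemma 5.** Let $n\ge4$.

(i) Fix $Z\in\mathcal Z$. Let $\xi$ be $\mathcal N(0,I/n)$ or uniform on the unit sphere, with $K=1$. Alternatively, let $\xi_i=\epsilon_i\alpha_i$, with independent uniform signs $\epsilon_i$ and fixed $|\alpha_i|\le K/\sqrt n$. With probability at least $1-e^{-L}$,
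$$\|Z^\top\xi\|\le K(\sqrt k+3\sqrt L)/\sqrt n.$$

(ii) Under Assumption 2, the same bound holds for $\|Z(N)^\top a_j\|$, for each fixed unit column $a_j$.

*Proof.* In each case $\mathbb E\|Z^\top\xi\|^2\le K^2k/n$, and $\xi\mapsto\|Z^\top\xi\|$ is convex and 1-Lipschitz. The inequalities above give (i).

For (ii), note that $Z(ON)=OZ(N)$ for orthogonal $O$. Take $O$ independent of $N$, Haar distributed in case (a) and diagonal with uniform signs in case (b). Then $ON$ has the law of $N$. Apply (i) to $\xi=O^\top a_j$, conditionally on $N$. ∎

The hypotheses of Propositions 1, 2 and 4 ensure that the dimension is at least $4$ wherever this lemma is used.

**Lemma 6.** Let $E$ have i.i.d. $\mathcal N(0,\Sigma)$ rows, and let $\lambda_0\ge(\sqrt k+3\sqrt L)/\sqrt n$. With probability at least $1-2e^{-L}$,
$$S(N)^2\preceq2(1+\lambda_0)^2S_\Sigma^2.$$

*Proof.* Write $N=GZ(\Sigma^{1/2})S_\Sigma/\sqrt n$, with $G$ standard Gaussian. With probability at least $1-e^{-L}$,
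$$\|GZ(\Sigma^{1/2})\|\le\sqrt n+\sqrt k+\sqrt{2L},$$
and then $N^\top N\preceq(1+\lambda_0)^2S_\Sigma^2$.

Let $m$ attain the minimum in (5) for $\Sigma^{1/2}$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ of index greater than $m$, so that $N(I-\Pi)$ has rank at most $m$. By Gaussian concentration, with probability at least $1-e^{-L}$,
$$\sum_{i>m}\gamma_i(N)^2\le\|N\Pi\|_F^2\le(1+\lambda_0)^2\operatorname{Tr}(\Sigma\Pi).$$
Thus $\tau(N)\le(1+\lambda_0)\tau(\Sigma^{1/2})$, and (6) concludes the proof. ∎

**Lemma 7.** Let $G$ be an $h\times q$ standard Gaussian matrix, let $\varepsilon\in(0,1]$, and suppose that $a=h\wedge q\ge32/\varepsilon$. Then
$$\mathbb E\min_{\operatorname{rank}M\le(1-\varepsilon/8)a}\|G-M\|_F\ge(\varepsilon/32)^{3/2}\sqrt{hq}.$$

*Proof.* By transposition, assume $h\ge q=a$. Let $i=\lfloor(1-\varepsilon/16)a\rfloor$. At least $\varepsilon a/32$ integers lie in $((1-\varepsilon/8)a,\,i]$, so the minimum is at least $\sqrt{\varepsilon a/32}\,\gamma_i(G)$. Keeping only $i$ columns of $G$ gives $\mathbb E\gamma_i(G)\ge\sqrt h-\sqrt i\ge\varepsilon\sqrt h/32$. ∎
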